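# The optimal inner matrix of the inexact GSOR method for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edalatpour et al. (Mediterr. J. Math. 13 (2016)) proposed inexact and shifted variants of the generalized SOR (GSOR) method for linear systems with a complex symmetric matrix $W+iT$. We ask whether a modified inner matrix can give faster convergence than the exact one, and by how much. Let $W$ be positive definite, and call the arctangents of the eigenvalues of $W^{-1}T$ the phases. The optimal factor of exact GSOR is $\tan^2(\theta_{\max}/2)$, where $\theta_{\max}$ is the largest modulus of a phase. We prove that, when one fixed symmetric positive definite matrix is used in both half-steps, the smallest possible factor is $\tan^2(\bar\theta/2)$, where $\bar\theta$ is the mean phase. For positive semidefinite $T$ we also bound the best error reduction in $k$ steps from both sides, independently of the dimension, by powers of $\bar\theta+\theta_{\max}/k$. Consequences for the one-sweep shifted method and the preconditioned method are derived.

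**Keywords:** Complex symmetric systems, GSOR method, inexact algorithm, shift splitting, optimal convergence factor.

**AMS Subject Classification:** 65F10, 15A18.

## 1 Introduction

We study the linear system

$$A(x+iy)=f+ig,\qquad A=W+iT, \tag{1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric and $x,y,f,g\in\mathbb R^n$. Such systems occur in wave propagation, structural dynamics and implicit time stepping; see [1]. Separating real and imaginary parts gives

$$\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}. \tag{2}$$

For symmetric positive definite (SPD) $W$, Salkuyeh et al. [14] solved (2) by the GSOR method, each step of which needs two solves with $W$. Let $\theta_1\ge\dots\ge\theta_n$ be the arctangents of the eigenvalues of $W^{-1}T$. Their optimal convergence factor [14, Theorem 2] can be written as

$$1-\frac{2}{1+\sqrt{1+\rho(W^{-1}T)^2}}=\tan^2\frac{\theta_{\max}}2,\qquad \theta_{\max}=\max_j|\theta_j|. \tag{3}$$

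Later variants seek a smaller factor by preconditioning (2) or by adding scalar parameters [6, 11, 15].

Edalatpour et al. [5] changed the inner systems instead. They solved them approximately, or replaced $W$ by $W+\alpha I$, and proved convergence for a small inner tolerance, a small shift, or sufficiently many inner sweeps. This suggests the following scheme.

**The GSOR iteration method with inner matrix $P$**

*Let $P\in\mathbb R^{n\times n}$ be SPD. Starting from $(x_0;y_0)$, compute for $k=0,1,2,\dots$*

$$\begin{cases}P(x_{k+1}-x_k)=f-Wx_k+Ty_k,\\ P(y_{k+1}-y_k)=g-Tx_{k+1}-Wy_k.\end{cases} \tag{4}$$

GSOR with relaxation parameter $\beta$ is the case $P=W/\beta$. The shifted GSOR method of [5] with one inner sweep is the case $P=(W+\alpha I)/\beta$. Inexact GSOR with a fixed SPD approximation $\widehat W$ of $W$, such as an incomplete Cholesky factorization or a symmetric multigrid cycle, is the case $P=\widehat W/\beta$. Nonlinear inner solvers, such as conjugate gradients, are not of this form.

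In [5], as in the classical theory of inexact Uzawa methods [3, 7], the deviation from the exact inner matrix is treated as an error to be controlled. We ask whether it can be a gain: *which inner matrix is best, and how fast is (4) with it?*

The answer depends only on the mean phase $\bar\theta=(\theta_1+\dots+\theta_n)/n$. For SPD $W$, Theorem 1 shows that the minimum convergence factor of (4) is

$$\tan^2\frac{\bar\theta}{2}.$$

This is strictly smaller than (3) unless $T$ is a multiple of $W$. The theorem also decides when (4) can converge at all, provided that some real combination of $W$ and $T$ is SPD.

The optimal iteration matrices can be far from normal, so a spectral radius alone might mislead. For positive semidefinite $W$ and $T$ with $W+T$ SPD, Theorem 2 therefore bounds the norm of $k$ steps. The best value lies between $(c\tau_k)^{2k}$ and $(C\tau_k)^{2k-1}$, where $\tau_k=\bar\theta+\theta_1/k$ and $c,C$ are absolute constants. A single $P$ gives the upper bound for all $k$.

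Some of the ideas have precedents. Determinants bound the convergence rate in Kahan's theorem on SOR and in the optimal damping problem of Freitas and Lancaster [8]. Coalescing roots are typical of such optimization problems [2]. Hwang et al. [13] accelerated Gaussian diffusions by a non-normal perturbation which replaces an extreme eigenvalue by a mean. Under complex $*$-congruence, the attainable eigenvalue arguments of a sectorial matrix are described by majorization [9, 12], and Lemma 3 below is a real counterpart of the case of equal arguments. Its additive analogue, writing a traceless Hermitian matrix as the real part of a nilpotent one, is studied with norm estimates in [4]. To our knowledge, the optimum of (4) over $P$ has not been determined before.

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\operatorname{Arg}$ for the principal argument. The relation $B\succeq C$ means that $B-C$ is positive semidefinite.

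Section 2 determines the optimal factor, and Section 3 applies it to the shifted and preconditioned methods. Section 4 treats finitely many steps. Examples and concluding remarks follow in Sections 5 and 6.

## 2 The optimal inexact GSOR method

We call $A$ *sectorial* if $W_\gamma=W\cos\gamma+T\sin\gamma$ is SPD for some $\gamma\in[-\pi,\pi]$. Fix such a $\gamma$, taking $\gamma=0$ when $W$ is SPD. The real part of $e^{-i\gamma}A$ is $W_\gamma$, so simultaneous diagonalization gives a real nonsingular $X$ with

$$X^\top AX=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_n}),\qquad \gamma+\tfrac\pi2>\theta_1\ge\dots\ge\theta_n>\gamma-\tfrac\pi2. \tag{5}$$

The $\theta_j$ are the *phases* of $A$, and $\bar\theta$ is their mean. For SPD $W$ they are the numbers defined in Section 1.

Let $\mathcal T_P$ be the iteration matrix of (4). Applying one real congruence to $P$, $W$ and $T$ preserves the phases and changes $\mathcal T_P$ by a similarity. We use this freely. Put $E=I-P^{-1}W$, $F=P^{-1}T$, and

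$$\mathcal K=\begin{bmatrix}0&I\\-E&F\end{bmatrix},\qquad R(z)=(1+z^2)P-zT-z^2W.$$

Note that $R(0)=P$, whereas $R(-i)=A$ for every $P$.

**Lemma 1.** *Let $\mathcal J=\operatorname{diag}(I,-I)$, and let $\mu_1,\dots,\mu_{2n}$ be the eigenvalues of $\mathcal K$. Then*

$$\mathcal T_P=-\mathcal J\mathcal K^2\mathcal J,\qquad \det R(z)=\det P\,\prod_{l=1}^{2n}(1-z\mu_l). \tag{6}$$

*In particular, $\rho(\mathcal T_P)=\max_l|\mu_l|^2$.*

*Proof.* From (4) and the definition of $\mathcal K$,

$$\mathcal T_P=\begin{bmatrix}E&F\\-FE&E-F^2\end{bmatrix},\qquad \mathcal K^2=\begin{bmatrix}-E&F\\-FE&F^2-E\end{bmatrix}.$$

Moreover, $\det(I-z\mathcal K)=\det(I-zF+z^2E)=\det(P^{-1}R(z))$. □

The next lemma gives a function of the spectrum which is the same for all convergent choices of $P$.

**Lemma 2.** *Suppose that $A$ is sectorial, $P$ is SPD and $\rho(\mathcal T_P)<1$. Then*

$$\sum_{j=1}^n\theta_j=\frac12\sum_{l=1}^{2n}\arctan\frac{2\operatorname{Re}\mu_l}{1-|\mu_l|^2}. \tag{7}$$

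*Proof.* Replacing $(T,\gamma)$ by $(-T,-\gamma)$ changes the sign of both sides. We may therefore assume that $\gamma\in[0,\pi]$, and also that $A$ is the diagonal matrix in (5).

By (6), $R(z)$ is nonsingular for $|z|\le1$. It is real symmetric on $[-1,1]$ and $R(0)=P$, so it is SPD on this interval.

Put $\psi=\pi/2-\gamma$ and $a=\tan(\psi/2)\in[-1,1]$. For $0\le t\le1$ define

$$z(t)=\frac{a-it}{1+iat},\qquad B(t)=(1+iat)^2R(z(t)).$$

Then $z(0)=a$, $z(1)=-i$ and $|z(t)|^2=(a^2+t^2)/(1+a^2t^2)\le1$. Expanding,

$$B(t)=(1+a^2)(1-t^2)P-(a-it)(1+iat)T-(a-it)^2W.$$

The imaginary part of this complex symmetric matrix is

$$t\big(2aW+(1-a^2)T\big)=t(1+a^2)W_\gamma.$$

Hence the eigenvalues of $B(t)$ lie in the open upper half-plane for $t>0$. Those of $B(0)=R(a)$ are positive. The sum of the principal arguments of the eigenvalues is thus a continuous argument of $\det B(t)$ which vanishes at $t=0$. Since $B(1)=(1+a^2)e^{i\psi}A$ and $0<\theta_j+\psi<\pi$, its value at $t=1$ is $n\psi+\sum_j\theta_j$.

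By (6), another continuous argument of $\det B(t)$ is

$$2n\arctan(at)+\sum_l\operatorname{Arg}\big(1-z(t)\mu_l\big).$$

It also vanishes at $t=0$, because the nonreal $\mu_l$ occur in conjugate pairs. The two arguments therefore agree at $t=1$, which gives

$$\sum_j\theta_j=\sum_l\operatorname{Arg}(1+i\mu_l)=\frac12\sum_l\big(\operatorname{Arg}(1+i\mu_l)+\operatorname{Arg}(1+i\bar\mu_l)\big).$$

Now (7) follows from $(1+i\mu)(1+i\bar\mu)=1-|\mu|^2+2i\operatorname{Re}\mu$. □

To attain the bound implied by (7), we distribute the total phase evenly over the pivots of $A$.

**Lemma 3.** *Let $A$ be sectorial with $|\bar\theta|<\pi$. There are a real nonsingular matrix $Y$ and a real upper triangular matrix $Z$, with all diagonal entries equal to $\tan(\bar\theta/2)$, such that $Y^\top AY=(I+iZ)^\top(I+iZ)$. Equivalently,*

$$Y^\top WY=I-Z^\top Z,\qquad Y^\top TY=Z+Z^\top. \tag{8}$$

*Proof.* We first show that every sectorial $A$ satisfies

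$$Q^\top AQ=e^{i\bar\theta}U^\top U \tag{9}$$

for some real nonsingular $Q$ and complex unit upper triangular $U$. After multiplication by $e^{-i\gamma}$, it suffices to treat SPD $W$. We use induction on $n$, the case $n=1$ being clear.

On the segment joining the first and last columns of $X$ in (5), the continuous function $\operatorname{Arg}(v^\top Av)$ takes every value in $[\theta_n,\theta_1]$. After scaling, we obtain a real $v$ with $v^\top Av=e^{i\bar\theta}$. In a real basis beginning with $v$,

$$A=\begin{bmatrix}d&c^\top\\c&A_2\end{bmatrix},\qquad d=e^{i\bar\theta}.$$

The Schur complement $A'=A_2-cc^\top/d$ has an SPD real part, since $w^*A'w=\hat w^*A\hat w$ for $\hat w=(-c^\top w/d;\,w)$. Its phases $\theta'_j$ satisfy

$$\sum_{j=1}^n\theta_j=\operatorname{Arg}d+\sum_{j=1}^{n-1}\theta'_j.$$

Indeed, when $T$ is replaced by $tT$ with $0\le t\le1$, both sides are continuous arguments of $\det(W+itT)$, and both vanish at $t=0$. Hence $A'$ also has mean phase $\bar\theta$. If $Q'$ and $U'$ satisfy (9) for $A'$, then

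$$Q=\begin{bmatrix}1&0\\0&Q'\end{bmatrix},\qquad U=\begin{bmatrix}1&c^\top Q'/d\\0&U'\end{bmatrix}$$

satisfy it for $A$. This proves (9).

Return to the original $A$, and write $e^{i\bar\theta/2}U=V_1+iV_2$ with real $V_1,V_2$. These matrices are upper triangular, with diagonal entries $\cos(\bar\theta/2)\neq0$ and $\sin(\bar\theta/2)$, respectively. The matrices $Z=V_2V_1^{-1}$ and $Y=QV_1^{-1}$ have the required properties. □

With $Y$ as in Lemma 3, we define the SPD matrix

$$P_*=(YY^\top)^{-1},\qquad\text{so that}\quad Y^\top P_*Y=I. \tag{10}$$

**Theorem 1.** *Let $A=W+iT$ be sectorial with mean phase $\bar\theta$. The iteration (4) is convergent for some SPD matrix $P$ if and only if $|\bar\theta|<\pi/2$. In that case*

$$\min_{P\ \mathrm{SPD}}\rho(\mathcal T_P)=\rho(\mathcal T_{P_*})=\tan^2\frac{\bar\theta}{2}, \tag{11}$$

*and for every minimizer $P$ the only eigenvalue of $\mathcal T_P$ is $-\tan^2(\bar\theta/2)$.*

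*Proof.* Suppose that $\rho(\mathcal T_P)<1$. For $|\mu|<1$ we have

$$\left|\arctan\frac{2\operatorname{Re}\mu}{1-|\mu|^2}\right|\le\arctan\frac{2|\mu|}{1-|\mu|^2}=2\arctan|\mu|.$$

Lemmas 1 and 2 therefore give

$$n|\bar\theta|\le\sum_{l=1}^{2n}\arctan|\mu_l|\le2n\arctan\sqrt{\rho(\mathcal T_P)}.$$

Hence $|\bar\theta|<\pi/2$ and $\rho(\mathcal T_P)\ge\tan^2(\bar\theta/2)$. Equality forces all $\mu_l$ to be real, with the same sign and modulus. By (7) they then equal $\tan(\bar\theta/2)$.

Conversely, let $|\bar\theta|<\pi/2$ and $P=P_*$. By (8) and (10),

$$Y^\top R(z)Y=I-z(Z+Z^\top)+z^2Z^\top Z=(I-zZ)^\top(I-zZ).$$

Taking determinants and using (6), we find $\mu_l=\tan(\bar\theta/2)$ for all $l$. □

**Remark 1.** It is essential that both half-steps use the same matrix, as they do in GSOR and in the variants of [5]. If $W$ is SPD and different matrices are allowed, the pair $W$, $W+TW^{-1}T$ gives block elimination, which ends after two steps.

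## 3 The shifted and the preconditioned GSOR methods

The shift was introduced in [5] to improve the conditioning of the inner systems. It can also accelerate the outer iteration, but only when $W$ and $T$ do not commute.

**Corollary 1.** *Let $W$ be SPD, and let $\rho_{\alpha,\beta}$ be the convergence factor of the shifted GSOR method with one inner sweep, where $\alpha\ge0$ and $\beta>0$.*

(a) *We have $\rho_{\alpha,\beta}\ge\tan^2(\bar\theta/2)$.*

(b) *If $WT=TW$, then $\rho_{\alpha,\beta}\ge\tan^2(\theta_{\max}/2)$.*

(c) *If $\bar\theta\ne0$ and $\alpha>0$, there is a real nonsingular $V$ such that the method with parameters $\alpha$ and $\beta=1$, applied to $V^\top AV$, has factor $\tan^2(\bar\theta/2)$. The factor (3) of exact GSOR is the same for $V^\top AV$ as for $A$.*

*Proof.* Part (a) follows from Theorem 1.

In (b), one orthogonal matrix diagonalizes $W$, $T$ and $(W+\alpha I)/\beta$. We then apply Theorem 1 with $n=1$ to each diagonal entry.

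In (c), the matrix $Z$ of Lemma 3 is nonsingular. For $V=\sqrt\alpha\,YZ^{-1}$, equations (8) and (10) give $V^\top P_*V=V^\top WV+\alpha I$. So the shifted inner matrix for $V^\top AV$ is an optimal one. □

Thus, for any prescribed spectrum of $W^{-1}T$ with $\bar\theta\ne0$, the bound in (a) is attained by a plain scalar shift.

The preconditioned GSOR method [5, 11] replaces $A$ by

$$(\omega-i)A=(\omega W+T)+i(\omega T-W).$$

For $\omega=\cot\psi$ with $0<\psi<\pi/2$, this subtracts $\psi$ from every phase. If $W$ is SPD and $0\ne T\succeq0$, then by (3) the best factor with exact solves is

$$\tan^2\frac{\theta_1-\theta_n}{4}. \tag{12}$$

With the optimal inner matrix, this factor can be reduced to zero.

**Corollary 2.** *Let $A$ be sectorial with $0<\bar\theta<\pi/2$, and let $\omega=\cot\psi$ with $0<\psi<\pi/2$. The minimum convergence factor of (4) for $(\omega-i)A$ is $\tan^2((\bar\theta-\psi)/2)$. It vanishes exactly when $\omega=\cot\bar\theta$. In that case an optimal iteration reaches the solution in at most $n$ steps.*

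*Proof.* Apply Theorem 1 to $(\omega-i)A=e^{-i\psi}A/\sin\psi$, with $\gamma-\psi$ in place of $\gamma$. If the factor is zero, then $\mathcal K^{2n}=0$, and so $\mathcal T_P^{\,n}=0$ by (6). □

## 4 Error reduction in finitely many steps

In this section $W$ and $T$ are positive semidefinite and $H=W+T$ is SPD. Then $A$ is sectorial with $\gamma=\pi/4$, and all phases lie in $[0,\pi/2]$. We measure errors by

$$\|(x;y)\|_H^2=x^\top Hx+y^\top Hy.$$

The induced norm of $\mathcal T_P^k$ is invariant under real congruence. By (6) it equals $\|\mathcal K^{2k}\|_H$.

We begin with an estimate for $P_*$, which will be applied to subsystems.

**Lemma 4.** *Let $A$ be as above and of order $m$, and put $r=\tan(\bar\theta/2)$. For all $\delta>0$ and $k\ge1$,*

$$\|\mathcal T_{P_*}^k\|_H\le16\,e^{2mr+4mr/\delta}\,(r+\delta)^{2k-1}. \tag{13}$$

*Proof.* We may assume that $P_*=I$, $W=I-Z^\top Z$ and $T=Z+Z^\top$. Since $W\succeq0$, we have $\|Z\|\le1$.

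The matrix $T\succeq0$ has diagonal entries $2r$. Hence the entries of the strictly upper triangular matrix $N=Z-rI$ have modulus at most $2r$. Counting increasing chains of indices shows that all absolute row and column sums of $N^j$ are at most $\binom{m-1}{j}(2r)^j$. Thus

$$\sum_{j\ge0}\|N^j\|t^j\le(1+2rt)^{m-1}\qquad(t\ge0). \tag{14}$$

Put $s=r+\delta$. Expanding $Z^l=(rI+N)^l$, we obtain

$$\sum_{l\ge0}\frac{\|Z^l\|}{s^l}\le\sum_{j\ge0}\|N^j\|\sum_{l\ge j}\binom lj\frac{r^{l-j}}{s^l}=\frac s\delta\sum_{j\ge0}\frac{\|N^j\|}{\delta^j}\le\Big(1+\frac{2r}\delta\Big)^m\le e^{2mr/\delta}. \tag{15}$$

Direct multiplication shows that

$$\mathcal K=\begin{bmatrix}I&0\\Z&I\end{bmatrix}\begin{bmatrix}Z&I\\0&Z^\top\end{bmatrix}\begin{bmatrix}I&0\\-Z&I\end{bmatrix}.$$

The outer factors are mutually inverse and have norm at most 2. In the $2k$th power of the middle factor, the diagonal blocks have norm $\|Z^{2k}\|\le\|Z^{2k-1}\|$, and the upper right block is $\sum_{a+b=2k-1}Z^a(Z^\top)^b$. By (15),

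$$\|\mathcal K^{2k}\|\le8\sum_{a+b=2k-1}\|Z^a\|\,\|Z^b\|\le8\,e^{4mr/\delta}s^{2k-1}. \tag{16}$$

It remains to compare the two norms. First, $H=2I-(I-Z)^\top(I-Z)$, so $\|H\|\le2$. Next, $|1+ir|\ge1$ and (14) give

$$\|(I+iZ)^{-1}\|\le\sum_{j\ge0}\|N^j\|\le e^{2mr}.$$

Hence $\|A^{-1}\|\le e^{4mr}$. With $c_j=\cos\theta_j+\sin\theta_j\ge1$, equation (5) yields

$$\operatorname{Re}\big((1+i)A^{-1}\big)=X\operatorname{diag}(c_j)X^\top\succeq X\operatorname{diag}(c_j^{-1})X^\top=H^{-1}.$$

Therefore $\|H^{-1}\|\le\sqrt2\,e^{4mr}$ and $(\|H\|\|H^{-1}\|)^{1/2}\le2e^{2mr}$. Together with (16), this proves (13). □

The next theorem bounds the best error reduction in $k$ steps, with constants that do not depend on $n$, $W$ or $T$.

**Theorem 2.** *Let $W$ and $T\ne0$ be symmetric positive semidefinite, with $H=W+T$ positive definite. Put $\tau_k=\bar\theta+\theta_1/k$.*

(a) *For every SPD matrix $P$ and every $k\ge1$,*
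$$\|\mathcal T_P^k\|_H\ge(\tau_k/242)^{2k}.$$

(b) *There is an SPD matrix $P$, independent of $k$, such that*
$$\|\mathcal T_P^k\|_H\le64e^6\,(12\tau_k)^{2k-1}\qquad(k\ge1).$$

(c) *For every $\varepsilon\in(0,1]$ there is an SPD matrix $P$ such that*
$$\|\mathcal T_P^k\|_H\le C_\varepsilon\big(\tan(\bar\theta/2)+\varepsilon\big)^{2k-1}\qquad(k\ge1),$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* (a) We use two classical inequalities of Bernstein (see [10]). If a complex polynomial $p$ of degree at most $d$ satisfies $|p|\le1$ on $[-1,1]$, then

$$|p'(t)|\le\frac{d}{\sqrt{1-t^2}}\quad(-1<t<1),\qquad |p(\zeta)|\le\Big(|\zeta|+\sqrt{|\zeta|^2+1}\Big)^{d}\quad(\zeta\in\mathbb C). \tag{17}$$

The second inequality extends to vector polynomials by applying linear functionals.

By a congruence we may assume that $W+T=I$ and that $T$ is diagonal, with entries $\sin\theta_j/(\cos\theta_j+\sin\theta_j)$. Let $v$ be the first unit vector and write $Tv=\sigma v$. The function $\sin\theta/(\cos\theta+\sin\theta)$ has derivative at least $1/2$ on $[0,\pi/2]$, so $\theta_1/2\le\sigma\le1$.

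Put $\nu=2k$ and $M=2\nu/\sigma\ge4$. Suppose, for a contradiction, that

$$\|\mathcal K^\nu\|\le(30M)^{-\nu}. \tag{18}$$

Then $\rho(\mathcal K)\le1/(30M)$, so $R(z)$ is nonsingular for $|z|\le M$. On this disc define

$$w(z)=R(z)^{-1}v,\qquad u(z)=(zw(z);\,w(z)),\qquad G(z)=(I-z^\nu\mathcal K^\nu)u(z).$$

We have $(I-z\mathcal K)u(z)=(0;\,P^{-1}v)$. Hence $G$ is a vector polynomial of degree less than $\nu$, and

$$\|G(z)-u(z)\|\le30^{-\nu}\|u(z)\|\qquad(|z|\le M). \tag{19}$$

We first bound $u$. For $z=te^{3\pi i/4}$ with $t\ge2$,

$$\operatorname{Im}\big((1+it^2)R(z)\big)=\frac{t(t^2-1)}{\sqrt2}\,T+t^2W\succeq t^2I.$$

For $M/2\le t\le M$ this gives $\|w(z)\|\le\sqrt{1+t^{-4}}$ and $\|u(z)\|\le1.16M$. By (19), $\|G(z)\|\le1.2M$ on this segment.

The affine map taking the segment to $[-1,1]$ takes the disc $|z|\le M$ into $|\zeta|\le7$. Since $7+\sqrt{50}<15$, (17) gives $\|G(z)\|\le1.2M\cdot15^{\nu-1}$ on the disc. Using (19) again,

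$$\|u(z)\|\le2M\cdot15^{\nu-1}\qquad(|z|\le M). \tag{20}$$

Now put

$$\chi(z)=\sigma z\,v^\top w(z),\qquad p(z)=\sigma\,(v;0)^\top G(z).$$

Then $p$ is a polynomial of degree less than $\nu$, and $p(0)=0$. By (19) and (20),

$$|p(z)-\chi(z)|\le\frac{4\nu\,2^{-\nu}}{15}\le\frac2{15}\qquad(|z|\le M).$$

For real $t\in[-M,M]$, let $w=w(it)$. Taking imaginary parts in $w^*R(it)w=w^*v$ gives

$$|t|\,\sigma|v^\top w|^2\le|t|\,w^*Tw\le|v^\top w|.$$

Hence $|\chi(it)|\le1$, and so $|p(it)|\le17/15$ on $[-M,M]$. For $|t|\le1$, the first inequality in (17) now yields

$$|p'(it)|\le\frac{17}{15}\cdot\frac{\nu-1}{\sqrt{M^2-1}}\le\frac{17}{15}\cdot\frac\nu M=\frac{17\sigma}{30}.$$

Since $p(0)=0$, we conclude that $|p(-i)|\le17\sigma/30$.

On the other hand, $R(-i)=A$ gives $w(-i)=v/(1-\sigma+i\sigma)$. Therefore $|\chi(-i)|\ge\sigma$ and $\|u(-i)\|\le2$. By (19), $|p(-i)|\ge\sigma(1-2/900)$, a contradiction.

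Thus (18) fails, and

$$\|\mathcal T_P^k\|_H^{1/(2k)}\ge\frac1{30M}\ge\frac{\theta_1}{240k}.$$

Theorem 1 also gives $\|\mathcal T_P^k\|_H^{1/(2k)}\ge\tan(\bar\theta/2)\ge\bar\theta/2$. The larger of these two bounds is at least $\tau_k/242$.

(b) Assume that $A$ is the diagonal matrix in (5). For an integer $1\le q\le n$, split the indices into residue classes modulo $q$. Each class defines a subsystem. Let $P$ be the direct sum of the matrices (10) for these subsystems. Then $\|\mathcal T_P^k\|_H$ is the largest of the corresponding norms for the subsystems.

Consider a class with $m$ elements and phase sum $\Sigma$, and put $r=\tan(\Sigma/(2m))$. We have $\lfloor n/q\rfloor\le m\le\lceil n/q\rceil$. Each phase in the class, except the first, is at most the mean of the $q$ phases immediately preceding it in the full list. These groups of $q$ phases are disjoint, so

$$\Sigma\le\theta_1+n\bar\theta/q. \tag{21}$$

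Choose $q=\lfloor n\bar\theta/\theta_1\rfloor\in[1,n]$. Then $\theta_1\le n\bar\theta/q\le2\theta_1$ and $n/q\le2m$. By (21), $\Sigma\le3\theta_1$ and $\Sigma\le4m\bar\theta$. Since $\tan(\phi/2)\le2\phi/\pi$ on $[0,\pi/2]$, it follows that

$$r\le3\bar\theta,\qquad mr\le6\theta_1/\pi\le\min\{3,\,2\theta_1\}.$$

Lemma 4 with $\delta=3\theta_1/k$ gives the bound $16e^6e^{8k/3}(3\tau_k)^{2k-1}$. Part (b) follows because $e^{4/3}<4$.

(c) Put $m_0=\lceil2\pi/\varepsilon\rceil$ and use the same construction with another $q$. If $n<2m_0$, take $q=1$, so that $\Sigma/m=\bar\theta$. Otherwise take $q=\lfloor n/m_0\rfloor$. Then $m_0\le m\le2m_0$ and $n/q\le m+1$, so (21) gives

$$\frac\Sigma m\le\bar\theta+\frac{\theta_1+\bar\theta}{m}\le\bar\theta+\frac\varepsilon2.$$

The derivative of $\tan(\phi/2)$ is at most 1 on $[0,\pi/2]$. In both cases, therefore, $m\le2m_0$ and $r\le\min\{1,\ \tan(\bar\theta/2)+\varepsilon/2\}$. Lemma 4 with $\delta=\varepsilon/2$ proves (c), with $C_\varepsilon=16\exp(4m_0+16m_0/\varepsilon)$. □

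**Remark 2.** For $k\le\theta_1/\bar\theta$, part (b) gives $\|\mathcal T_P^k\|_H\le64e^6(24\theta_1/k)^{2k-1}$. So when $\bar\theta\ll\theta_1$, a stationary iteration obeys a superlinear error bound over a long initial range. Part (a) shows that the order $\theta_1/k$ per half-step cannot be improved. The constants have not been optimized.

## 5 Examples

The numbers below are evaluated from closed formulas and are not the results of computer runs.

**Example 1.** For $0<t<3$, consider the SPD matrices

$$W=\begin{bmatrix}3&2t\\2t&3+t^2\end{bmatrix}=LL^\top-I,\qquad T=\begin{bmatrix}4&t\\t&4\end{bmatrix}=L+L^\top,\qquad\text{where }L=\begin{bmatrix}2&0\\t&2\end{bmatrix}.$$

The one-sweep shifted GSOR method with $\alpha=\beta=1$ has $R(z)=(L-zI)(L-zI)^\top$. Hence all $\mu_l$ equal $1/2$, and its convergence factor is $1/4$ for every $t$. By (7), $\bar\theta=2\arctan(1/2)$, so no SPD inner matrix does better.

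In contrast, the optimal factor (3) of exact GSOR is about $0.626$ at $t=2$. It tends to 1 as $t\to3$, because $\det W=9-t^2$ while $T$ stays positive definite. At $t=2$, the GSOR iteration for the shifted system converges only for $0<\beta<0.8$, by [14, Theorem 1]. The optimal choice $\alpha=\beta=1$ therefore lies outside the range analysed in [5].

**Example 2.** Let $K$ be the five-point matrix of $-\Delta$ on the unit square, with Dirichlet conditions and mesh size $h$. Its eigenvalues are

$$4h^{-2}\big(\sin^2(a\pi h/2)+\sin^2(b\pi h/2)\big)\ge4(a^2+b^2),\qquad 1\le a,b<1/h.$$

As $h\to0$, the smallest eigenvalue tends to $2\pi^2$, and the proportion of eigenvalues below $h^{-3/2}$ tends to zero. This determines the limits of $\theta_1$, $\theta_n$ and $\bar\theta$ for Examples 1, 3 and 4 of [5]. The resulting factors are listed in Table 1.

*Table 1: Limits of the optimal convergence factors as $h\to0$.*

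| $W$ | $T$ | $\lim\bar\theta$ | Exact GSOR (3) | Optimal $P$ (11) | Exact, optimal $\omega$ (12) | Optimal $P$ and $\omega$ |
|---|---|---|---|---|---|---|
| $K+\frac{3-\sqrt3}{h}I$ | $K+\frac{3+\sqrt3}{h}I$ | $\pi/4$ | 0.589 | 0.172 | 0.017 | 0 |
| $K-\pi^2I$ | $0.02K+10\pi I$ | $\arctan0.02$ | 0.543 | $1.0\times10^{-4}$ | 0.104 | 0 |
| $K-35I$ | $100I$ | 0 | – | 0 | 0.211 | 0 |

In the last row $W$ is indefinite and $\theta_1>\pi/2$. Formula (12) still applies, since $\omega W+T$ is SPD for $\psi=(\theta_1+\theta_n)/2$. Without preconditioning, the scalar case of Theorem 1 shows that no SPD matrix $P$ commuting with $K$ makes (4) convergent. Yet the optimal factor over all SPD matrices tends to zero.

## 6 Conclusion

For sectorial complex symmetric systems, we have determined when the GSOR iteration with one fixed SPD inner matrix can converge, and its smallest convergence factor. Both are governed by the mean phase. For SPD $W$, exact inner solves are optimal only if $T$ is a multiple of $W$. For positive semidefinite $W$ and $T$, the mean phase also governs the error norm, through bounds that do not depend on the dimension.

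The lower bounds apply to every fixed SPD inner solver. The matrices that attain the optimum are in general dense, and our construction of them is no cheaper than a direct solution of (1). How closely sparse or cheaply computed inner matrices can approach (11) remains open.
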